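\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Sem}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\DB}{\mathit{DB}}
\newcommand{\At}{\mathit{At}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\es}{\eta^\ast}

\title{Lower Bounds for Semantics Between\\ Grounded and Well-Founded Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every grounded repair of a database with active integrity constraints is well-founded. We ask whether some semantics between these two classes is easy to check. A greedy test gives one, but its verdict depends on the names of the atoms. We prove lower bounds for all such semantics that are \emph{generic}, that is, invariant under renaming.

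For one fixed set of three first-order constraints, every polynomial-time property of unordered finite structures reduces to every generic intermediate semantics, by an interpretation in fixpoint logic with counting. Hence none of these semantics is definable in that logic or in rank logic, and one that could be checked in polynomial time would yield a logic capturing polynomial time. In counting logic, linearly many variables are needed to tell databases with a grounded repair from databases with no well-founded repair.

Suppose that the semantics moreover depends only on the repair operator, as grounded repairs do. Then graph canonization reduces to checking it, and a deterministic checker that uses the operator as a black box needs $3^{(n-1)/2}$ evaluations in the worst case on $n$ atoms, for $n$ a power of three.
\end{abstract}

\section{Introduction}

An active integrity constraint (AIC)~\cite{FGZ} describes a forbidden situation in a database, together with the updates that may be used to escape from it. A semantics for AICs decides which sets of updates respect these instructions. A natural requirement is that the updates can be carried out one at a time, each in response to a constraint that is violated at that moment. The repairs with this property are called \emph{well-founded}~\cite{CEGN}.

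Cruz-Filipe~\cite{CF} associated an operator $\T$ with a database and a set of AICs, and proposed its grounded fixpoints~\cite{BVD} as the preferred repairs. He proved that these \emph{grounded} repairs are founded and well-founded, and that deciding their existence is $\Sigma^P_2$-complete. He also gave a plausible repair that is founded and well-founded but not grounded, and suggested using such repairs when no grounded one exists.

In this paper we ask whether the room between the two classes can be used to improve on grounded repairs. We call a semantics \emph{intermediate} if it accepts all grounded repairs and only well-founded weak repairs. One such semantics can be checked in polynomial time: try to carry out the given updates greedily, always choosing the first available one in some fixed order. However, its verdict changes when atoms are renamed. The established semantics are all \emph{generic}, meaning that they are invariant under renaming, as database queries are expected to be~\cite{CH}.

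Our main result is that a generic intermediate semantics must be able to simulate all of polynomial time on unordered data. We give three first-order AICs for which every polynomial-time property of finite structures reduces to every such semantics, by an interpretation in fixpoint logic with counting (Theorem~\ref{thm:main} and Corollary~\ref{cor:logics}). It follows, with no complexity assumption, that these semantics cannot be defined in fixpoint logic with counting, and therefore not in Datalog with stratified or inflationary negation. The same holds for rank logic and, by a recent preprint~\cite{OAI}, for choiceless polynomial time. A generic intermediate semantics checkable in polynomial time would give a logic capturing polynomial time, and we determine exactly when such a semantics exists (Theorem~\ref{thm:equiv}). For counting logic we obtain a linear lower bound on the number of variables, which is optimal up to a constant factor (Theorem~\ref{thm:width}).

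We then consider generic intermediate semantics that, in the spirit of~\cite{CF}, are determined by the operator $\T$. Checking any of them is at least as hard as computing canonical forms of graphs (Theorem~\ref{thm:canon}), and takes exponentially many evaluations of $\T$ for deterministic algorithms that use $\T$ as a black box (Theorem~\ref{thm:query}).

\subparagraph*{Related work.}
Founded and justified repairs were introduced in~\cite{CGSZ,CT}. Bogaerts and Cruz-Filipe~\cite{BC18,BC21} continued the work of~\cite{CF} within approximation fixpoint theory. The cheaper semantics obtained there either select some of the grounded repairs or leave some updates undetermined. Bienvenu and Bourgaux~\cite{BB} gave conditions under which several kinds of repair coincide. The lower bounds that we know of in this literature concern individual semantics. They do not transfer to intermediate ones, as the greedy test shows.

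The question of whether some logic captures polynomial time goes back to Chandra and Harel~\cite{CH} and Gurevich~\cite{Gur}, and Dawar~\cite{Daw} related it to complete problems under logical reductions. It is well known that languages with non-deterministic choice can build a linear order and then simulate any polynomial-time computation~\cite{AV,DR}; see~\cite{LS} for recent work on restricted choice. We use the same idea, but face two further obstacles. The body of a first-order AIC cannot test a universal condition, such as ``all elements have been ordered''. Groundedness also demands progress from every partial update, including those that no execution reaches.

We overcome both by adapting the self-stabilizing protocol of Cai, Izumi and Wada~\cite{CIW} to facts that can only be inserted, and by combining it with the saturation technique of Eiter and Gottlob~\cite{EG}. Theorem~\ref{thm:width} adapts the construction of Cai, F\"urer and Immerman~\cite{CFI}. Theorem~\ref{thm:canon} is in the spirit of the complexity-theoretic analogues of Rice's theorem~\cite{BS}, and Theorem~\ref{thm:query} rests on a theorem of Rivest and Vuillemin~\cite{RV}.

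\section{Preliminaries}

We recall what we need about AICs, following~\cite{CF}, and about finite model theory. All proofs are in the appendix.

\subparagraph*{Active integrity constraints.}
Let $\At$ be a finite set of atoms. A \emph{database} is a set $\DB\subseteq\At$. The \emph{update actions} ${+a}$ and ${-a}$ insert and delete the atom $a$. A \emph{normal AIC} is a rule
\[\ell_1,\ldots,\ell_k\supset\alpha\]
whose \emph{body} is a set of literals and whose \emph{head} $\alpha$ is a single action. The body must contain $\neg a$ if $\alpha={+a}$, and $a$ if $\alpha={-a}$. The rule is \emph{applicable} in the databases that satisfy its body. All AICs in this paper are normal; our lower bounds then also apply to semantics defined for general AICs.

Fix $\DB$ and a set $\eta$ of AICs. We only consider sets $\V$ of actions each of which changes $\DB$, and we write $\V(\DB)$ for the updated database. The operator $\T$ of~\cite{CF} executes the heads of all rules applicable in $\V(\DB)$, and returns the set $\T(\V)$ of actions that leads from $\DB$ to the result. A set $\U$ is a \emph{weak repair} if no rule is applicable in $\U(\DB)$, or equivalently if $\T(\U)=\U$. A \emph{repair} is an inclusion-minimal weak repair.

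For $\V\subseteq\U$, an action $\alpha\in\U\setminus\V$ is \emph{enabled at} $\V$ if it is the head of a rule applicable in $\V(\DB)$. This is the same as $\alpha\in\T(\V)$. We take the characterizations in~\cite[\S3]{CF} as definitions.

\begin{definition}
A weak repair $\U$ is:
\begin{itemize}
\item \emph{founded} if each $\alpha\in\U$ is enabled at $\U\setminus\{\alpha\}$;
\item \emph{well-founded} if it has an enumeration $\alpha_1,\ldots,\alpha_m$ in which each $\alpha_i$ is enabled at $\{\alpha_1,\ldots,\alpha_{i-1}\}$;
\item \emph{grounded} if, for each $\V\subsetneq\U$, some action in $\U\setminus\V$ is enabled at $\V$.
\end{itemize}
\end{definition}
A grounded weak repair is a repair, and it is founded and well-founded~\cite{CF}.

A \emph{first-order} AIC may contain variables. In that setting a database is a finite relational structure, $\At$ consists of the ground atoms over its domain, and an AIC stands for its ground instances.

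\subparagraph*{Codes and logics.}
Structures are finite and non-empty, over a finite non-empty vocabulary of relation symbols of positive arity. Write $[n]=\{1,\ldots,n\}$. If $M$ has $n$ elements and $\pi$ is a bijection from $[n]$ to its domain, then $\code(M,\pi)$ is the string consisting of $n$ in unary and, for each symbol $R$ and each tuple $\bar\imath$ over $[n]$ of matching length, a bit stating whether $\pi(\bar\imath)\in R$. These strings are the \emph{codes} of $M$. A \emph{polynomial-time property} is an isomorphism-closed class of structures whose codes can be recognized in polynomial time. A \emph{canonical form} assigns to each graph one of its codes, with the same code for isomorphic graphs. Babai~\cite{Bab} gave one that is computable in quasipolynomial time.

Fixpoint logic with counting (FPC) extends first-order logic with inflationary fixpoints, an ordered sort of numbers $0,\ldots,n$, and counting terms. By the Immerman--Vardi theorem~\cite{Imm,Var}, it defines every relation on the number sort that is computable in time polynomial in $n$. An \emph{FPC-interpretation} $\Theta$ is a list of FPC formulas defining a structure $\Theta(M)$ from $M$. The elements of $\Theta(M)$ are tuples of elements and numbers, modulo a definable equivalence. Interpretations preserve isomorphism and are computable in polynomial time.

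A logic is \emph{closed under FPC-interpretations} if the preimage of a definable class under such an interpretation is again definable. This is a standard property of FPC, of rank logic, and of choiceless polynomial time with counting (CPT)~\cite{BGS}. Each of the three fails to define some polynomial-time property: see~\cite{CFI}, \cite{Lic} and the preprint~\cite{OAI}, respectively. A logic \emph{captures polynomial time}~\cite{Gur} if it has a decidable set of sentences, these define exactly the polynomial-time properties, and each sentence can be effectively translated into a polynomial-time algorithm.

\section{Intermediate Semantics}

A \emph{semantics} $\Sem$ specifies, for all $\At$, $\DB$ and $\eta$, which weak repairs it \emph{accepts}. \emph{Checking} $\Sem$ is the problem of deciding whether it accepts $\U$, given $\At$, $\DB$, a set $\eta$ of ground AICs, and $\U$.

\begin{definition}
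A semantics is:
\begin{itemize}
\item \emph{intermediate} if it accepts every grounded repair and only well-founded weak repairs;
\item \emph{generic} if its verdict is unchanged when a bijective renaming of atoms is applied to $\At$, $\DB$, $\eta$ and $\U$;
\item \emph{operator-based} if, for fixed $\At$ and $\DB$, it depends on $\eta$ only through $\T$.
\end{itemize}
\end{definition}
The grounded repairs and the well-founded weak repairs both have all three properties. We do not require accepted weak repairs to be minimal or founded, and this only strengthens our lower bounds. We begin with the corresponding upper bounds.

\begin{lemma}\label{lem:upper}
There are intermediate semantics $\Sem_1$ and $\Sem_2$, both accepting only founded weak repairs, with the following properties.
\begin{enumerate}
\item $\Sem_1$ is operator-based, and it can be checked in polynomial time with at most $2|\U|+1$ evaluations of $\T$.
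\item $\Sem_2$ is generic, and it can be checked in quasipolynomial time. If graphs have a polynomial-time canonical form, then it can be chosen to be checkable in polynomial time.
\end{enumerate}
\end{lemma}

Both semantics use the \emph{greedy test}. Given an order on the atoms, this test starts from $\emptyset$, repeatedly adds the least enabled action of $\U$, and succeeds if it reaches $\U$. Its outcome can depend on the order, as the following variant of an example from~\cite{CF} shows.

\begin{example}\label{ex:greedy}
Let $\DB=\emptyset$, and let $\eta$ consist of
\begin{align*}
\neg a,\neg b&\supset{+a} & a,\neg b&\supset{+b} & c,\neg a&\supset{+a} & a,b,\neg c&\supset{+c}\\
\neg a,\neg b&\supset{+b} & \neg a,b&\supset{-b} & c,\neg b&\supset{+b}.
\end{align*}
The only weak repair is $\U=\{{+a},{+b},{+c}\}$, and it is founded. The greedy test succeeds if $a$ precedes $b$, and otherwise stops at $\{{+b}\}$.
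\end{example}

An obvious way to avoid the order is to add all enabled actions of $\U$ at once in each round. This test is generic, operator-based and polynomial, and it succeeds on all grounded repairs. However, it is not intermediate.

\begin{example}
In Example~\ref{ex:greedy}, replace $a,\neg b\supset{+b}$ by $a,\neg b\supset{-a}$. Then $\U$ is still founded and still the only weak repair, and it is reached in two simultaneous rounds. It is not well-founded, because no action of $\U$ is enabled at $\{{+a}\}$ or at $\{{+b}\}$.
\end{example}

\section{Generic Semantics}

Throughout this section we use the following set $\es$ of first-order AICs. Only the unary relation $P$ occurs in their heads.
\begin{align*}
A(u,v,w),\ P(u),\ P(v),\ \neg P(w)&\supset{+P(w)}\\
B(u,v,w),\ P(u),\ \neg P(v),\ \neg P(w)&\supset{+P(w)}\\
Z(u),\ P(u)&\supset{-P(u)}
\end{align*}
For a database $D$ over $\{A,B,Z,P\}$, let $\U_D$ be the set of actions that turns $P$ into the complement of $Z$.

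\begin{definition}
A database $D$ is \emph{simple} if $\U_D$ is a founded repair for $D$ and $\es$, and no other weak repair is founded or well-founded. A \emph{separator} is an isomorphism-closed class $\K$ of databases such that, for every simple $D$,
\[D\text{ has a grounded repair}\ \Longrightarrow\ D\in\K\ \Longrightarrow\ D\text{ has a well-founded repair}.\]
\end{definition}
If $\Sem$ is generic and intermediate, then the databases $D$ for which $\Sem$ accepts $\U_D$ form a separator. So do those for which $\Sem$ accepts some weak repair. Lower bounds for separators therefore apply both to checking and to existence of repairs. They also persist if minimality and foundedness are guaranteed in advance.

\subparagraph*{Networks.}
We describe simple databases by means of a lighter notation. A \emph{network} $N$ consists of a finite set $W$ of \emph{nodes}, two distinct nodes $\top,o\in W$, and \emph{clauses} of the forms
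\[w\leftarrow u\wedge v\qquad\text{and}\qquad w\leftarrow u\wedge\neg v\qquad(u,v,w\in W).\]
We abbreviate $w\leftarrow u\wedge\top$ to $w\leftarrow u$. We require at least one clause $o\leftarrow u\wedge v$ with $u,v\neq o$.

A \emph{state} is a set $X\subseteq W$ containing $\top$. A clause is \emph{active} in $X$ if its body is true in $X$ and its head is not in $X$. A state is \emph{closed} if no clause is active in it. It is \emph{reachable} if it can be obtained from $\{\top\}$ by adding heads of active clauses, one at a time.

The database $D(N)$ has domain $W\cup\{z\}$, where $z$ is new, and relations
\begin{align*}
A&=\{(u,v,w)\mid w\leftarrow u\wedge v\text{ is a clause}\}\cup\{(o,o,w)\mid w\in W\}, & P&=\{\top\},\\
B&=\{(u,v,w)\mid w\leftarrow u\wedge\neg v\text{ is a clause}\}\cup\{(\top,o,z)\}, & Z&=\{z\}.
\end{align*}

\begin{lemma}\label{lem:network}
The database $D(N)$ is simple. It has a grounded repair iff every closed state of $N$ contains $o$. It has a well-founded repair iff some reachable state of $N$ contains $o$.
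\end{lemma}

\subparagraph*{Building an order.}
Let $M$ be a structure with $n$ elements, and let $C$ be a Boolean circuit that reads the relation bits of codes of $n$-element structures. By De Morgan's laws, we may assume that $C$ consists of binary conjunctions and disjunctions over inputs $e^b_{R,\bar\imath}$, where $e^b_{R,\bar\imath}$ is true iff the bit for $R$ and $\bar\imath$ equals $b$.

We define a network $N(M,C)$ that distributes the elements of $M$ over $n$ slots and evaluates $C$ on the resulting code. The node $r(x,i)$ records that element $x$ has reached slot $i$, and $d(x,i)$ records that $x$ is denied that slot. We say that $x$ \emph{occupies} $i$ in a state if the state contains $r(x,i)$ but not $d(x,i)$. For all elements $x,y$ and all $i\in[n]$, there are clauses
\begin{align}
r(x,1)&\leftarrow\top\label{c:start}\\
d(x,i)&\leftarrow r(y,i)\wedge\neg d(y,i) &&\text{if }x\neq y\label{c:deny}\\
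r(x,i+1)&\leftarrow r(x,i)\wedge d(x,i) &&\text{if }i<n\label{c:move}\\
o&\leftarrow r(x,n)\wedge d(x,n)\label{c:over}\\
q(x,i)&\leftarrow r(x,i)\wedge r(y,n)\label{c:done}\\
p(x,i)&\leftarrow q(x,i)\wedge\neg d(x,i).\label{c:read}
\end{align}
The next clauses read off the code. Here $\bar x$ and $\bar\imath$ are non-empty tuples of elements and of slots, of equal length, $j\in[n]$, and no tuple is longer than the largest arity in the vocabulary.
\begin{align}
p(\bar xy,\bar\imath j)&\leftarrow p(\bar x,\bar\imath)\wedge p(y,j)\label{c:tuple}\\
e^b_{R,\bar\imath}&\leftarrow p(\bar x,\bar\imath) &&\text{if $b$ is the truth value of $R(\bar x)$ in $M$.}\label{c:input}
\end{align}
Finally, a gate $g=g_1\wedge g_2$ gives the clause $g\leftarrow g_1\wedge g_2$, a gate $g=g_1\vee g_2$ gives $g\leftarrow g_1$ and $g\leftarrow g_2$, and the output $g$ of $C$ gives $o\leftarrow g$. The nodes are those mentioned in the clauses.

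Clause~\eqref{c:deny} lets an occupant of a slot expel others, but never itself. In an execution, a slot that has been reached therefore never becomes empty. As soon as \emph{some} element reaches slot $n$, the pigeonhole principle guarantees that \emph{every} element has a slot of its own. This is how clause~\eqref{c:done} tests a universal condition. Clause~\eqref{c:over} is never used in an execution. Its purpose is to ensure progress from unreachable states.

\begin{lemma}\label{lem:order}
Every closed state of $N(M,C)$ contains $o$ iff $C$ accepts every code of $M$. Some reachable state contains $o$ iff $C$ accepts some code of $M$.
\end{lemma}

Thus groundedness can express acceptance under all orders, while well-foundedness of the same repair expresses acceptance under some order.

\begin{theorem}\label{thm:main}
For every vocabulary and every polynomial-time language $L$, there is an FPC-interpretation $\Theta_L$ such that, for every structure $M$ over that vocabulary:
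\begin{enumerate}
\item $\Theta_L(M)$ is a simple database;
\item it has a grounded repair iff all codes of $M$ are in $L$;
\item it has a well-founded repair iff some code of $M$ is in $L$.
\end{enumerate}
\end{theorem}

When $L$ is the set of codes of an isomorphism-closed class, the last two conditions coincide, and a separator has no freedom left.

\begin{corollary}\label{cor:logics}
Let $\K$ be a separator.
\begin{enumerate}
\item Every polynomial-time property is the preimage of $\K$ under an FPC-interpretation.
\item A logic that is closed under FPC-interpretations and defines $\K$ defines all polynomial-time properties. In particular, $\K$ is not definable in FPC, in rank logic or, by~\cite{OAI}, in CPT.
\item If $\K$ is decidable in polynomial time, then some logic captures polynomial time.
\end{enumerate}
\end{corollary}

We do not know whether a logic capturing polynomial time conversely yields such a separator. We do have an exact condition that makes no mention of AICs. It also shows that the three constraints in $\es$ are as difficult as all AICs together.

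\begin{theorem}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item Some generic intermediate semantics can be checked in polynomial time.
\item Some separator is decidable in polynomial time.
\item For every vocabulary and every polynomial-time language $L$, some polynomial-time property holds for all structures with every code in $L$, and fails for all structures with no code in $L$.
\end{enumerate}
\end{theorem}

\subparagraph*{Optimal parameters.}
For counting logic, a direct construction gives a quantitative form of Corollary~\ref{cor:logics}. Let $C^k$ be first-order logic with counting quantifiers, restricted to $k$ variables.

\begin{theorem}\label{thm:width}
There is a constant $\delta>0$ such that, for infinitely many $n$, there are simple databases $D$ and $D'$ with $n$ elements and $O(n)$ facts for which $D$ has a grounded repair, $D'$ has no well-founded repair, and $D$ and $D'$ satisfy the same sentences of $C^k$ for all $k\leq\delta n$.
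\end{theorem}
The bound is optimal up to the value of $\delta$, since $n+1$ variables describe any $n$-element structure up to isomorphism.

Call a relation \emph{updatable} if it occurs in the head of some AIC. Each body in $\es$ has at most three literals over updatable relations, and this number cannot be lowered.

\begin{lemma}\label{lem:two}
Let $\eta$ be a finite set of first-order AICs whose bodies each have at most two literals over updatable relations. Then an FPC sentence, over the relations of $\DB$ and of $\U(\DB)$, expresses that $\U$ is a grounded repair.
\end{lemma}

\section{Operator-Based Semantics}

The semantics $\Sem_1$ of Lemma~\ref{lem:upper} depends on the names of the atoms, while the construction of $\Sem_2$ uses the way the rules are written. Grounded repairs depend on neither. In this section we bound from below the cost of keeping both invariances. We work with ground AICs whose bodies may have any length.

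\begin{theorem}\label{thm:canon}
Let $\Sem$ be a generic, operator-based intermediate semantics. Then graphs have a canonical form that is computable in polynomial time with an oracle for checking $\Sem$, using $n^2$ queries on a graph with $n$ vertices.
\end{theorem}

The proof uses constraints that build an adjacency matrix of the graph and compare it with a threshold $t$. The verdict of $\Sem$ has to change as $t$ goes from its least to its greatest value. It can only change where the operator does, and that only happens when $t$ is an adjacency matrix of the graph. Binary search finds such a $t$, and genericity makes it canonical.

For algorithms that only evaluate the operator, we get an unconditional bound.

\begin{theorem}\label{thm:query}
Let $\Sem$ be a generic, operator-based intermediate semantics, and let $n\geq3$ be a power of~$3$. Every deterministic algorithm that checks $\Sem$, and accesses $\eta$ only by evaluating $\T$, makes at least $3^{(n-1)/2}$ evaluations on some instance with $n$ atoms.
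\end{theorem}
This bound is $\Omega(1.73^n)$. By comparison, $2^n$ evaluations suffice to check groundedness itself, and $2n+1$ suffice for $\Sem_1$, which is not generic.

\section{Conclusions and Future Work}

We have studied how much can be gained by relaxing grounded repairs while keeping their well-foundedness. If an order on the atoms may be used, checking becomes easy. If it may not, then every such relaxation is hard for polynomial time on unordered structures, already for three fixed constraints, and none is definable in fixpoint logic with counting. For intermediate semantics that can be checked in polynomial time, our results give the following implications.
\[
\begin{array}{c}
\text{there is one that is generic and operator-based}\\
\Downarrow\\
\text{graphs have a polynomial-time canonical form}\\
\Downarrow\\
\text{there is one that is generic}\\
\Downarrow\\
\text{some logic captures polynomial time}
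\end{array}
\]
We have not refuted any of these four statements. Doing so would separate P from NP, since groundedness can be checked in coNP.

It remains open whether checking is NP-hard, under Turing reductions, for every generic, operator-based intermediate semantics. We also do not know whether the base $\sqrt3$ in Theorem~\ref{thm:query} can be raised to~$2$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
If $\U$ is grounded, then the greedy test cannot stop at a proper subset of $\U$, whatever the order. If the test succeeds on a weak repair for some order, then that weak repair is well-founded.

For $\Sem_1$, order the atoms lexicographically by name, and accept the founded weak repairs that pass the greedy test. One evaluation of $\T$ checks that $\U$ is a weak repair, $|\U|$ evaluations check foundedness, and at most $|\U|$ more run the test.

For $\Sem_2$, represent an instance by its \emph{incidence structure}. Its elements are the atoms and the rules. Unary relations mark the atoms, the atoms in $\DB$, and the atoms changed by $\U$. Binary relations link each rule to the atoms that occur in its body positively, those that occur in it negatively, the atom it inserts, and the atom it deletes. Renaming atoms yields an isomorphic structure, and the structure determines the instance up to renaming. (The instance with no atoms is simply accepted.) Encode the structure as a graph in the standard way, compute the canonical form, and decode it. This gives a renamed copy of the instance, with an order on its atoms, that is the same for all renamings. Accept if that copy is a founded weak repair and passes the greedy test. Every step except canonization is polynomial, and canonization is quasipolynomial by~\cite{Bab}.
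\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Write $D=D(N)$, so that $\U_D=\{{+P(w)}\mid w\in W\setminus\{\top\}\}$. Suppose that $P=W$. The third constraint is not applicable. The first two could only be applicable with $w=z$, hence through the tuple $(\top,o,z)\in B$, but $P(o)$ holds. So $\U_D$ is a weak repair.

Consider any weak repair that only inserts elements into $P$. After it, $P(\top)$ holds, and $P(z)$ fails by the third constraint. The tuple $(\top,o,z)$ then forces $P(o)$, and the tuples $(o,o,w)$ force $P=W$. So this weak repair is $\U_D$. In particular, $\U_D$ is minimal.

A founded or well-founded weak repair consists of heads of rules, so it leaves $A$, $B$ and $Z$ unchanged. It cannot contain ${-P(u)}$, since this action changes $D$ only for $u=\top$ and can be enabled only for $u=z$. Hence it equals $\U_D$. Moreover, $\U_D$ is founded: the tuple $(o,o,w)$ supports ${+P(w)}$ for $w\neq o$, and the required clause $o\leftarrow u\wedge v$ supports ${+P(o)}$. Thus $D$ is simple.

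Subsets of $\U_D$ correspond to states. In a state containing $o$, every missing action of $\U_D$ is enabled. In a state without $o$, the enabled actions of $\U_D$ correspond exactly to the heads of the active clauses. So $\U_D$ is grounded iff no closed state omits $o$. Likewise, a sequence of active clauses ending with the addition of $o$ extends to an enumeration showing that $\U_D$ is well-founded, and any such enumeration begins with such a sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Say that a state \emph{determines} a bijection $\pi$ if, in that state, $x$ occupies $i$ exactly when $x=\pi(i)$. We prove three claims.

\medskip\noindent
\emph{Claim 1. A closed state $X$ without $o$ determines a bijection $\pi$, and $C$ rejects $\code(M,\pi)$.}

For an element $x$, let $i$ be the largest slot with $r(x,i)\in X$; it exists by~\eqref{c:start}. Clauses~\eqref{c:move} and~\eqref{c:over} imply $d(x,i)\notin X$, so $x$ occupies $i$. By~\eqref{c:deny}, no slot has two occupants. There are $n$ elements and $n$ slots, so $X$ determines a bijection $\pi$. In particular $r(\pi(n),n)\in X$, and~\eqref{c:done} and~\eqref{c:read} give $p(\pi(i),i)\in X$ for all $i$. By~\eqref{c:tuple} and~\eqref{c:input}, $X$ contains every input of $C$ that is true on $\code(M,\pi)$. By induction it contains every true gate. As $o\notin X$, the output is false.

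\medskip\noindent
\emph{Claim 2. In an execution starting from $\{\top\}$, all states that contain a node $r(y,n)$ determine one and the same bijection $\pi$. If the execution adds $o$, then it has such a state, and $C$ accepts $\code(M,\pi)$.}

Every reachable state $X$ has the following two properties.
\begin{enumerate}
\item[(a)] If $r(x,j)\in X$, then $r(x,i),d(x,i)\in X$ for all $i<j$. This holds because $r(x,i+1)$ can only be added by~\eqref{c:move}. Hence $x$ can only occupy the largest slot that it has reached.
\item[(b)] If $d(x,i)\in X$ for some $x$, then slot $i$ is occupied. To see this, consider the last step that added a node of the form $d(\cdot,i)$. The element $y$ in that instance of~\eqref{c:deny} occupied $i$ before the step, and has not been denied $i$ in that step or since.
\end{enumerate}
Suppose that $r(y,n)\in X$. By~(a), $y$ has reached every slot. Each slot is then occupied, either by $y$ or because of~(b). No element occupies two slots, so $X$ determines a bijection $\pi$. The same argument applies to every later state. The largest slot reached by an element cannot decrease, and the sum of these slots remains $1+\dots+n$. So the bijection never changes.

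The body of~\eqref{c:over} is never true: it contains $r(x,n)$, so the state would determine a bijection, but by~(a) the element $x$ would occupy no slot. When $p(x,i)$ is added, $q(x,i)$ is present, and hence so are $r(x,i)$ and some $r(y,n)$. Also $d(x,i)$ is absent, so $x=\pi(i)$. It follows that inputs and gates of $C$ are only added once $\pi$ is determined, and only if they are true on $\code(M,\pi)$. The node $o$ can only be added from the output of $C$, which proves the claim.

\medskip\noindent
\emph{Claim 3. For every bijection $\pi$, some closed reachable state $X_\pi$ determines $\pi$.}

Add all nodes $r(x,1)$. Then, for $i=1,\ldots,n-1$ and each $j>i$, add $d(\pi(j),i)$ by~\eqref{c:deny} with $y=\pi(i)$, followed by $r(\pi(j),i+1)$. The resulting state determines $\pi$. Continue adding heads of active clauses until the state is closed. By Claim~2, it still determines $\pi$.

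\medskip
By Claims~1 and~2, $o\in X_\pi$ iff $C$ accepts $\code(M,\pi)$. If $C$ accepts every code, then every closed state contains $o$ by Claim~1; otherwise some $X_\pi$ omits $o$. If $C$ accepts no code, then no reachable state contains $o$ by Claim~2; otherwise some $X_\pi$ contains $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $n$ one can compute, in time polynomial in $n$, a circuit $C_n$ of the required form that decides $L$ on codes of $n$-element structures. Put $\Theta_L(M)=D(N(M,C_n))$, where $n$ is the size of $M$. The three properties follow from Lemmas~\ref{lem:network} and~\ref{lem:order}.

It remains to see that $\Theta_L$ is an FPC-interpretation. Name the gates of $C_n$ by tuples of numbers of a fixed length. By the Immerman--Vardi theorem, the gate types, the wires, the input labels and the output are definable on the number sort. Every other element of the database is given by one of finitely many tags, a bounded number of elements of $M$, and a bounded number of slots. Pad all these tuples to a common shape, and identify tuples that differ only in the padding. The side conditions of clauses~\eqref{c:start}--\eqref{c:input} use only equality, the order on numbers and the relations of $M$. Hence the domain and the relations $A$, $B$, $Z$ and $P$ are definable.
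\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logics}]
Let $Q$ be a polynomial-time property, and let $L$ be the set of codes of its members. If $M\in Q$, then all codes of $M$ are in $L$, so $\Theta_L(M)\in\K$. If $M\notin Q$, then none is, so $\Theta_L(M)\notin\K$. This proves part~1. Part~2 follows from it and from~\cite{CFI,Lic,OAI}.

For part~3 we argue as in~\cite{Daw}. Take as sentences the FPC-interpretations $\Theta$ into the vocabulary $\{A,B,Z,P\}$, and let $M$ satisfy $\Theta$ iff $\Theta(M)$ is a well-defined structure in $\K$. The syntax is decidable, and satisfaction is invariant under isomorphism. Composing the evaluation of $\Theta$ with a fixed algorithm for $\K$ gives a polynomial-time algorithm, effectively in $\Theta$. By part~1, every polynomial-time property is defined by some sentence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
$(1\Rightarrow2)$ The databases $D$ for which the semantics accepts $\U_D$ form a separator, and the ground instances of $\es$ can be listed in polynomial time.

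$(2\Rightarrow3)$ By Theorem~\ref{thm:main}, the preimage of the separator under $\Theta_L$ is as required.

$(3\Rightarrow1)$ Use the incidence structures from the proof of Lemma~\ref{lem:upper}. Let $L$ consist of the codes of incidence structures for which the greedy test succeeds, with the atoms ordered as in the code. Let $Q$ be the property given by~(3), and accept a weak repair iff its incidence structure is in $Q$. This semantics is generic and can be checked in polynomial time. For a grounded repair all codes are in $L$, and for a weak repair that is not well-founded none is. So the semantics is intermediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
There is an $\varepsilon>0$ such that, for infinitely many $m$, some $3$-regular graph $H$ on $[m]$ has at least $\varepsilon|S|$ edges leaving each set $S$ of at most $m/2$ vertices; see~\cite{HLW}. If fewer than $\varepsilon m/2$ edges are deleted, then some component has more than $m/2$ vertices. Otherwise, summing over the components would count at least $\varepsilon m$ deleted edges, each at most twice. We call this component \emph{large}.

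\medskip\noindent
\emph{The databases.} For $c\in\mathbb F_2^m$, let $N_c$ be the following network. Here $e$ ranges over edges, $v$ ranges over vertices, $e_1,e_2,e_3$ are the edges at $v$ in a fixed order, and $a,b,b_1,b_2,b_3\in\mathbb F_2$.
\begin{align*}
(e,b)&\leftarrow\top\wedge\neg(e,b+1) & s(0,0)&\leftarrow\top\\
(v,b_1,b_2)&\leftarrow(e_1,b_1)\wedge(e_2,b_2) & s(v,a+b)&\leftarrow s(v-1,a)\wedge t(v,b)\\
t(v,b_1+b_2+b_3+c_v)&\leftarrow(v,b_1,b_2)\wedge(e_3,b_3) & o&\leftarrow s(m,0)
\end{align*}
A closed state contains a node $(e,x_e)$ for each edge $e$. It therefore contains $s(m,\sum_v c_v)$, since each $x_e$ enters the sum twice. A reachable state contains at most one node $(e,x_e)$ for each edge. Extend these values to all edges. By induction, each of its nodes $t(v,b)$ and $s(v,b)$ carries the value computed from this assignment, so the state contains $s(m,b)$ only for $b=\sum_v c_v$.

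Let $\mathbf 1_v$ be the unit vector at $v$, fix a vertex $v_0$, and put $D=D(N_0)$ and $D'=D(N_{\mathbf 1_{v_0}})$. These databases have the same domain, of size $n=\Theta(m)$, and $O(m)$ facts. By Lemma~\ref{lem:network}, both are simple, $D$ has a grounded repair, and $D'$ has no well-founded repair.

\medskip\noindent
\emph{Symmetries.} For a set $F$ of edges, let $\partial F\in\mathbb F_2^m$ record the parity of the number of edges of $F$ at each vertex. Let $\varphi_F$ flip the bits belonging to edges of $F$ in the nodes $(e,b)$ and $(v,b_1,b_2)$, and fix all other elements. The clauses show that $\varphi_F$ is an isomorphism from $D$ to $D(N_{\partial F})$.

Partition the domain into \emph{cells}: the two nodes $(e,b)$ for each $e$, the four nodes $(v,b_1,b_2)$ for each $v$, and singletons. Each $\varphi_F$ permutes each cell. Say that the cell of $e$ \emph{blocks} $e$, that the cell of $v$ blocks the three edges at $v$, and that singletons block nothing. The action of $\varphi_F$ on a cell depends only on which of the edges blocked by that cell are in $F$.

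\medskip\noindent
\emph{The game.} By~\cite{Hel}, two structures satisfy the same $C^k$ sentences if Duplicator wins the bijective game with $k$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the domains, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism.

Let $3k<\varepsilon m/2$. Duplicator maintains a set $F$ of edges and a vertex $u$ such that:
\begin{itemize}
\item $\partial F=\mathbf 1_{v_0}+\mathbf 1_u$;
\item all pebbled pairs agree with $\varphi_F$;
\item $u$ is in the large component left after deleting the edges blocked by pebbled cells.
\end{itemize}
Initially $F=\emptyset$ and $u=v_0$. The invariant gives a partial isomorphism. Indeed, $D(N_{\partial F})$ and $D'$ differ only in tuples containing a node $(u,b_1,b_2)$, and such a node is not pebbled, since a pebble on it would isolate $u$.

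Lifting a pair preserves the invariant. Duplicator then treats each cell $J$ separately. She chooses a vertex $u_J$ in the large component that remains when the edges blocked by $J$ are deleted as well. This component is contained in the current large component, so there is a path from $u$ to $u_J$ that avoids the currently blocked edges. Let $F_J$ be the symmetric difference of $F$ and this path. Then $\partial F_J=\mathbf 1_{v_0}+\mathbf 1_{u_J}$, and $\varphi_{F_J}$ agrees with $\varphi_F$ on the pebbled elements. Duplicator plays the bijection that acts as $\varphi_{F_J}$ on each cell $J$. If Spoiler plays in $J$, the invariant holds with $F_J$ and $u_J$. So Duplicator wins whenever $k<\varepsilon m/6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
A grounded repair is a weak repair that changes only updatable relations, and this condition is first-order. Suppose that it holds. Introduce a Boolean variable for each $\alpha\in\U$, meaning $\alpha\in\V$. In $\V(\DB)$, atoms not changed by $\U$ have constant truth values. For a ground rule with head in $\U$, the statement that it is not applicable in $\V(\DB)$ is therefore either true or a clause with at most two literals. The set $\U$ fails to be grounded iff, for some $\alpha\in\U$, these clauses are satisfiable together with $\alpha\notin\V$. The implication graph of this 2-CNF formula is first-order definable from $\alpha$. The formula is satisfiable iff no literal lies in the same strongly connected component as its negation, which fixpoint logic can express.
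\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canon}]
Let $G=(V,E)$ have $n$ vertices, with $E$ viewed as a binary relation. We identify a code of $G$ with its adjacency matrix, read as a number with $n^2$ binary digits. The atoms are $p(x,i)$, $e(i,j)$ and $h(i,j)$ for $x\in V$ and $i,j\in[n]$, together with $o$ and $z$. Let $W$ be the set of atoms other than $z$, let $\DB=\emptyset$, and let $\U$ insert all of $W$. We identify a set of insertions with the set $X$ of inserted atoms. The \emph{value} of $X$ is the number whose digit at position $(i,j)$ is $1$ iff $e(i,j)\in X$.

Write $\beta\Rightarrow w$ for the AIC $\beta,\neg w\supset{+w}$, and let $\mathbf h$ be the list of all atoms $h(i,j)$. For $0\leq t\leq2^{n^2}$, the set $\eta_{G,t}$ has four groups of rules, where $x,y\in V$ and $i,j\in[n]$. The \emph{construction rules} are
\begin{align*}
\{\neg p(x,k)\mid k\in[n]\},\ \{\neg p(v,i)\mid v\in V\}&\Rightarrow p(x,i)\\
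p(x,i),\ p(y,j)&\Rightarrow e(i,j) &&\text{if }(x,y)\in E\\
p(x,i),\ p(y,j),\ e(i,j)&\Rightarrow h(i,j) &&\text{if }(x,y)\in E\\
p(x,i),\ p(y,j)&\Rightarrow h(i,j) &&\text{if }(x,y)\notin E.
\end{align*}
The \emph{error rules} are
\begin{align*}
p(x,i),\ p(y,i)&\Rightarrow o &&\text{if }x\neq y\\
p(x,i),\ p(x,j)&\Rightarrow o &&\text{if }i\neq j\\
p(x,i),\ p(y,j),\ e(i,j)&\Rightarrow o &&\text{if }(x,y)\notin E\\
\mathbf h,\ p(x,i),\ p(y,j),\ \neg e(i,j)&\Rightarrow o &&\text{if }(x,y)\in E\\
\mathbf h,\ \{\neg p(v,i)\mid v\in V\}&\Rightarrow o.
\end{align*}
The \emph{threshold rules} are $\mathbf h,\gamma\Rightarrow o$, where $\gamma$ ranges over the terms of a DNF stating that the value is less than $t$. For $t<2^{n^2}$, there is one term for each digit $1$ of $t$; it requires a $0$ in that position and agreement with $t$ in all more significant positions. For $t=2^{n^2}$, we take the empty term. The \emph{final rules} are $o\Rightarrow w$ for $w\in W\setminus\{o\}$, together with $\neg o\Rightarrow z$ and $z\supset{-z}$.

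This set can be computed in polynomial time from $G$ and the binary form of $t$. The set $\U$ is a weak repair, and by the final rules it is the only one. We establish three facts.

\medskip\noindent
\emph{(i) For $t=0$, the repair $\U$ is not well-founded.}
There are no threshold rules. Until $o$ is added, only construction rules add atoms of $W$, and they maintain the following invariant. The atoms $p(x,i)$ form a partial matching of vertices with slots. If $e(i,j)$ is present, then $i$ and $j$ are matched with vertices $x$ and $y$ such that $(x,y)\in E$. If $h(i,j)$ is present, then $i$ and $j$ are matched with some $x$ and $y$, and $e(i,j)$ is present whenever $(x,y)\in E$. Under this invariant no error rule is applicable, so $o$ is never added.

\medskip\noindent
\emph{(ii) For $t=2^{n^2}$, the repair $\U$ is grounded.}
Let $X\subsetneq W$. If $o\in X$, a final rule adds an atom of $W$. If $o\notin X$ and $X$ satisfies $\mathbf h$, the threshold rule adds $o$. So suppose that $o$ and some $h(i,j)$ are missing. If $X$ contains atoms $p(x,i)$ and $p(y,j)$, then a construction rule adds $e(i,j)$ or $h(i,j)$. Otherwise some slot has no vertex. Then either some vertex has no slot, and the first construction rule is applicable, or two vertices share a slot, and the first error rule is applicable.

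\medskip\noindent
\emph{(iii) If $t<2^{n^2}$ is not a code of $G$, then $\eta_{G,t}$ and $\eta_{G,t+1}$ induce the same operator.}
The heads of the applicable rules could differ only in the action ${+o}$, and only at a set $X$ that satisfies $\mathbf h$, omits $o$ and has value $t$. Suppose that no error rule is applicable in such an $X$. Then every slot has exactly one vertex, and no vertex has two slots. So the atoms $p(x,i)$ define a bijection, and the atoms $e(i,j)$ describe the corresponding adjacency matrix. This makes $t$ a code of $G$, a contradiction. Hence an error rule supplies ${+o}$ in both sets.

\medskip
Let $f_G(t)=1$ if $\Sem$ accepts $\U$ for $\eta_{G,t}$, and $f_G(t)=0$ otherwise. By~(i) and~(ii), $f_G(0)=0$ and $f_G(2^{n^2})=1$. Bisect this interval $n^2$ times, always keeping a lower end with value $0$ and an upper end with value $1$; this does not require $f_G$ to be monotone. The result is a number $t$ with $f_G(t)=0$ and $f_G(t+1)=1$. Since $\Sem$ is operator-based, (iii) shows that $t$ is a code of $G$.

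Finally, an isomorphism from $G$ to $G'$ induces a renaming of the atoms $p(x,i)$ that maps $\eta_{G,t}$ to $\eta_{G',t}$, for every $t$. Since $\Sem$ is generic, $f_G=f_{G'}$, and the search returns the same code for both graphs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
We use the following theorem of Rivest and Vuillemin~\cite{RV}. Let $f$ be a Boolean function whose number of variables is a prime power. If $f$ is invariant under a transitive group of permutations of the variables, and $f(0,\ldots,0)\neq f(1,\ldots,1)$, then every deterministic decision tree for $f$ reads all variables on some input.

Let $n=3^h$, and let $\At$ be the set of leaves of the complete ternary tree of height $h$. For a tree of height $k$, define families $O^0_k$ and $O^1_k$ of sets of leaves as follows. The family $O^0_0$ contains only the empty set, and $O^1_0$ contains only the singleton. A set is in $O^b_{k+1}$ if two of its restrictions to the three subtrees of the root are in $O^b_k$ and the third is in $O^{1-b}_k$.

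By induction, the members of $O^b_k$ have $(3^k-1)/2+b$ elements, so the two families are disjoint. It follows that both have the same size $s_k$, with $s_0=1$ and $s_{k+1}=3s_k^3$. Hence $s_k=3^{(3^k-1)/2}$. Also by induction, the automorphisms of the tree act transitively on each family. Put $O=O^0_h$, so that $|O|=3^{(n-1)/2}$.

Let $\DB=\emptyset$, and let $\U$ insert all atoms. For $Y\subseteq O$, define $\eta_Y$ as follows. Consider each $X\subsetneq\At$ with $X\notin Y$, and each atom $a\notin X$. Include the rule whose body describes $X$ completely and whose head is ${+a}$, provided that
\begin{itemize}
\item $X\cup\{a\}$ is a subset of a member of $O$, or
\item $X$ is not a proper subset of any member of $O$.
\end{itemize}
The set $\U$ is a weak repair for every $\eta_Y$. For $Y=\emptyset$, every $X\subsetneq\At$ has an applicable rule, so $\U$ is grounded. For $Y=O$, no rule is applicable at a member of $O$, and from a proper subset of a member every rule leads to a subset of a member. So no sequence of enabled actions leads from $\emptyset$ to $\At$, and $\U$ is not well-founded.

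Let $f(Y)$ be the verdict of $\Sem$ on $\U$ for $\eta_Y$, viewed as a Boolean function with one variable for each member of $O$. We have shown that $f(\emptyset)\neq f(O)$. An automorphism $\sigma$ of the tree renames $\eta_Y$ to $\eta_{\sigma(Y)}$, so by genericity $f$ is invariant under a transitive group. The value of $\T$ at $X$ depends on $Y$ only through whether $X\in Y$. An algorithm that makes at most $q$ evaluations thus yields a decision tree of depth at most $q$ for $f$. Since $|O|$ is a power of $3$, we conclude that $q\geq|O|=3^{(n-1)/2}$.
\end{proof}

\end{document}
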